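# A Short Proof of Effros's Theorem on Optimal Multiple Description and Multiresolution Scalar Quantizer Design

Claude

*Autonomous unpublished manuscript*

***Abstract*— Effros showed that, for a finite source alphabet, squared-error distortion, and fixed rates, globally optimal multiple description and multiresolution scalar quantizers can be found in time polynomial in the alphabet size. I give one short, self-contained proof of both of her running-time bounds. With $N$ sorted source symbols and $K$ possible encoder outputs, recording where each output is first used leaves $N^{K-1}$ candidate encoders, few enough to evaluate each from scratch. A small variation solves both problems in $O(K^2N^{K-1})$ unit-cost operations.**

## I. Introduction

A multiple description quantizer represents each source symbol by $M$ bit strings, any subset of which may reach the receiver. A multiresolution quantizer does the same for a receiver that always obtains an initial segment of the list. In either case the designer knows the probability of each reception pattern and seeks the least expected distortion. This paper concerns fixed-rate scalar codes for a finite source under squared error.

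Earlier design methods include iterative descent [1], [2], [3], which may stop at a local optimum, and graph and dynamic programming methods [4], [5], [6], which are exact among codes whose codecells are all intervals. That restriction can exclude every optimal code [4, Theorem 5]. Muresan and Effros showed, however, that it is harmless when imposed only on the finest partition of the alphabet [4, Theorem 6].

Effros used this fact to solve the unrestricted problems [7, Theorem 3]. For a sorted alphabet of size $N$ and total rate $\log_2 K$, she obtains an optimal multiple description quantizer in time
$$O\big(N^K+2^M(NK)^{K-1}\big)$$
and an optimal multiresolution quantizer in time
$$O\big(N^K+M(NK)^{K-1}\big).$$
Hers is the only earlier proof that I know. It tabulates the distortions of intervals, then of unions of intervals, and then of partitions, ordering the computations so that each entry takes constant time. It then makes four counts: of codecells, of partitions, of families of partitions for multiple descriptions, and of chains of partitions for multiple resolutions.

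The proof below obtains both bounds, for all $N$, $M$, and rates, without these tables or counts. It keeps Effros's plan of an exhaustive search over codes whose finest codecells are intervals, but it organizes the search differently. Each encoder output is assigned the position at which its interval starts. One vector of positions then specifies both the thresholds and the index assignment, and only $N^{K-1}$ vectors are needed. A pass through the alphabet for each vector costs $O(N^K)$ in all, so nothing has to be precomputed.

The other ingredients are known and are proved here in full. Lemma 1 is the convexity result of [4] with a relabeling added, and its proof condenses the argument in [4], [7]. The cancellation of quadratic terms behind it also appears in iterative design [1], [8]. Reductions of partitioning problems to consecutive parts go back to [9], [10].

## II. Preliminaries

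The source takes the real values $x_1<\cdots<x_N$ with positive probabilities $p(1),\ldots,p(N)$, and $\mathcal X$ denotes this alphabet. (Repeated values in a sorted list can be merged in time $O(N)$.) The $M$ descriptions have integer rates $R_1,\ldots,R_M\ge1$. Set
$$R=R_1+\cdots+R_M,\qquad K=2^R,\qquad \mathcal I=\{0,1\}^R .$$
The elements of $\mathcal I$ are called *indices* and are identified with the integers $0,\ldots,K-1$. An *encoder* is a map $\alpha:\mathcal X\to\mathcal I$. The string $\alpha(x)$ consists of $M$ blocks, of lengths $R_1,\ldots,R_M$, which are the descriptions of $x$.

A reception pattern is a *mask* $b\in\mathcal I$ whose ones mark the bits that arrive. When index $r$ is sent, the receiver knows $b$ and sees the bitwise AND $r\wedge b$. A design problem specifies a set $\mathcal B$ of $L$ masks and a distribution $q$ on $\mathcal B$. A *decoder* $\beta$ consists of a map $\beta_b:\mathcal I\to\mathbb R$ for each $b\in\mathcal B$, and its values are called *codewords*. The cost of sending index $r$ for symbol $x$ is
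$$j(x,r)=\sum_{b\in\mathcal B}q(b)\big(x-\beta_b(r\wedge b)\big)^2 .$$
A code $(\alpha,\beta)$ is *optimal* if, among all codes, it minimizes
$$J(\alpha,\beta)=\sum_{n=1}^N p(n)\,j(x_n,\alpha(x_n)). \tag{1}$$

As in [7], arithmetic operations, comparisons, and array accesses have unit cost. I also charge unit cost for $r\wedge b$.[^1]

[^1]: This is only a convenience. All $LK$ values $r\wedge b$ can be computed once, bit by bit, in time $O(LKR)$. That is within the bounds proved below, since $R\le N^{K-1}$ except in the trivial case $N=1$.

### A. Multiple Description and Multiresolution Scalar Quantizers

For multiple description coding, $\mathcal B$ consists of the masks that are constant on each block, so $L=2^M$. For multiresolution coding, $\mathcal B$ consists of the masks that select the first $m$ blocks for some $m\in\{1,\ldots,M\}$, so $L=M$. With these choices, (1) is respectively the objective $J_D$ or $J_R$ of [7]. The argument that follows applies to any $\mathcal B$.

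### B. Optimal Decoders

For $A\subseteq\mathcal X$, define the moment vector
$$S(A)=(S_0,S_1,S_2)=\sum_{n:\,x_n\in A}p(n)\,(1,x_n,x_n^2).$$
Reproducing every symbol of $A$ by $y$ costs $S_2-2yS_1+y^2S_0$. For nonempty $A$, this is least at the centroid $y=S_1/S_0$, where it equals
$$D(A)=S_2-S_1^2/S_0 .$$
For the empty set, take $D=0$ and centroid $0$.

Fix an encoder $\alpha$. Each codeword $\beta_b(u)$ can be chosen independently, and it serves only the *codecell*
$$c(b,u)=\{x\in\mathcal X:\alpha(x)\wedge b=u\}.$$
The centroids of the codecells therefore form a best decoder, and
$$\min_\beta J(\alpha,\beta)=\sum_{b\in\mathcal B}q(b)\sum_{u\in\mathcal I}D(c(b,u)). \tag{2}$$
Since there are finitely many encoders, an optimal code exists.

## III. Codecell Convexity

The sets $\alpha^{-1}(r)$ are the *finest codecells* of $\alpha$. An *interval* is a possibly empty set of consecutive symbols of $\mathcal X$.

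### A. The Finest Codecells Can Be Intervals

**Lemma 1 (cf. [4, Theorem 6]):** Some optimal code has $\alpha(x_1)=0$ and has intervals as its finest codecells.

*Proof:* Take an optimal code, keep its decoder, and redefine $\alpha(x)$ to be the least index $r$ that minimizes $j(x,r)$. By (1), the code remains optimal.

For indices $r<s$, the difference $j(x,r)-j(x,s)$ is affine in $x$, because the $x^2$ terms cancel. In particular, it is monotone. It is at most $0$ on $\alpha^{-1}(r)$ and positive on $\alpha^{-1}(s)$, so one of these sets lies entirely to the left of the other. Hence every finest codecell is an interval.

Finally, let $a=\alpha(x_1)$ and let $\oplus$ denote bitwise exclusive or. Replace $\alpha(x)$ by $\alpha(x)\oplus a$, and let the decoder undo the change by using $\beta_b(u\oplus(a\wedge b))$ in place of $\beta_b(u)$. This gives $x_1$ the index $0$ and changes neither the finest partition nor any reproduction. ■

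### B. Starting Positions Determine the Encoder

Let
$$\mathcal T=\{2,\ldots,N+1\}^{K-1},\qquad\text{so that}\qquad|\mathcal T|=N^{K-1}.$$
For $t=(t_1,\ldots,t_{K-1})\in\mathcal T$, construct an encoder $\alpha_t$ from a blank array of length $N+1$. Write $0$ in position $1$. For $r=1,\ldots,K-1$, write $r$ in position $t_r$, overwriting if necessary. Then sweep from left to right, filling each blank with the entry on its left. For $n\le N$, let $\alpha_t(x_n)$ be the entry in position $n$.

**Lemma 2:** Some $\alpha_t$ with $t\in\mathcal T$ is the encoder of an optimal code.

*Proof:* Take $\alpha$ from Lemma 1. For $r\ne0$, let $t_r$ be the least $n$ with $\alpha(x_n)=r$, or $N+1$ if there is none. Then $t\in\mathcal T$ because $\alpha(x_1)=0$. Before the sweep, the filled positions among $1,\ldots,N$ are exactly the left ends of the nonempty intervals $\alpha^{-1}(r)$, and each holds its interval's index. The sweep copies that index across the interval. Thus $\alpha_t=\alpha$. ■

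*Example 1:* Let $N=7$, $M=2$, $R_1=R_2=1$, and $(t_{01},t_{10},t_{11})=(6,3,8)$.

| Position | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Before the sweep | 00 | | 10 | | | 01 | | 11 |
| After the sweep | 00 | 00 | 10 | 10 | 10 | 01 | 01 | 11 |

Index $11$ is unused. The first description is $0$ on $\{x_1,x_2,x_6,x_7\}$, which is not an interval. Nonconvex codecells thus arise without being listed separately. □

## IV. Optimal Code Design

The algorithm performs three steps for each $t\in\mathcal T$.

1) Construct $\alpha_t$.
2) Starting from $K$ zero vectors $V[r]$, add $p(n)(1,x_n,x_n^2)$ to $V[\alpha_t(x_n)]$ for each $n$.
3) For each $b\in\mathcal B$, starting from $K$ zero vectors $W_b[u]$, add $V[r]$ to $W_b[r\wedge b]$ for each $r$. Evaluate (2), using $W_b[u]$ as the moment vector of $c(b,u)$.

It returns an encoder of least value, together with the centroids of that encoder's codecells.

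**Theorem 1:** For every design problem of Section II, the algorithm returns an optimal code in time
$$O\big(N^K+LKN^{K-1}\big)$$
and space $O(N+LK)$, with absolute implied constants. In particular, it designs optimal multiple description quantizers in time $O(N^K+2^M(NK)^{K-1})$ and optimal multiresolution quantizers in time $O(N^K+M(NK)^{K-1})$.

*Proof:* Step 2 gives $V[r]=S(\alpha_t^{-1}(r))$. The codecell $c(b,u)$ is the disjoint union of the sets $\alpha_t^{-1}(r)$ with $r\wedge b=u$, so Step 3 gives $W_b[u]=S(c(b,u))$. Each $\alpha_t$ is therefore evaluated with its best decoder, and the output is optimal by Lemma 2.

Steps 1 and 2 take time $O(N+K)$, and Step 3 takes time $O(LK)$. Saving the best code so far and advancing to the next $t$ take time $O(N+LK)$. Multiplying by $|\mathcal T|=N^{K-1}$ gives the time bound. Only the current arrays and the best code are stored, which gives the space bound.

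For the last sentence of the theorem, put $L=2^M$ or $L=M$, and note that $K\le K^{K-1}$ because $K\ge2$. ■

This completes the proof of both bounds in [7, Theorem 3]. The term $N^K$ comes only from the passes through the alphabet. Cumulative moments, a standard device in scalar quantizer design (see, e.g., [11]), remove it.

**Corollary 1:** Every design problem of Section II can be solved in time $O(K^2N^{K-1})$.

*Proof:* Compute $F(n)=S(\{x_i:i<n\})$ for $1\le n\le N+1$ once, in time $O(N)$. Skip every $t$ in which some value at most $N$ is repeated. The vector constructed in Lemma 2 is not skipped.

For each remaining $t$, put $t_0=1$, and let $t_r^+$ be the least entry of $t$ greater than $t_r$, or $N+1$ if there is none. Then $\alpha_t^{-1}(r)=\{x_n:t_r\le n<t_r^+\}$, so Steps 1 and 2 can be replaced by
$$V[r]=F(t_r^+)-F(t_r),\qquad r\in\mathcal I .$$
Comparing all pairs of entries detects repetitions and finds every $t_r^+$ in time $O(K^2)$. Step 3 also takes time $O(K^2)$, since $L\le K$. Store the best vector $t$, and construct its encoder only at the end. The total time is $O(N+K^2N^{K-1})=O(K^2N^{K-1})$. ■

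## V. Conclusions

For a finite source under squared error, some optimal fixed-rate multiple description or multiresolution encoder is determined by the positions at which its $K-1$ nonzero indices first appear. Trying all $N^{K-1}$ choices and evaluating each directly proves both of Effros's bounds at once. With cumulative moments, the bound for fixed rates falls from $O(N^K)$ to $O(N^{K-1})$. As in [7], the running time remains exponential in $K$.
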